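# Block Variable Selection with an Arbitrary Precision Matrix: Sharp Iteration Bounds for Multivariate Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate Group Orthogonal Matching Pursuit (MGOMP) uses a precision matrix to share information between outputs, but its original guarantee assumes that this matrix does not couple different output groups. We ask how many iterations the method needs when the design is nearly isometric and the precision matrix is arbitrary. With $K$ ungrouped outputs, $s$ relevant inputs and a sufficiently small restricted isometry constant $\delta$, the worst case is $s(1+\delta\ln s)^{2K-2}$, up to factors depending only on $K$. The upper bound allows noise and input groups. Unlike earlier bounds, it stays finite as the precision matrix becomes singular. With grouped outputs no such bound exists: three groups of three outputs and $O(\delta^{-2})$ relevant inputs can force arbitrarily many selections.

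## 1 Introduction

A multivariate regression is more than a list of univariate ones because the errors in one output carry information about the others. This paper concerns the interaction of two ways of improving such a regression.

The first is *weighting by the error precision matrix*. When different outputs depend on different inputs, generalized least squares improves on separate fits, especially when the errors are strongly correlated [14]. The precision matrix is then ill conditioned.

The second is *greedy variable selection*. Under the restricted isometry property (RIP) [3], Orthogonal Matching Pursuit recovers an $s$-sparse vector in $O(s)$ iterations, although it may select wrong variables along the way [15]. This theory requires a well conditioned problem.

The MGOMP procedure of Lozano and Sindhwani [8] combines the two. Its consistency theorem requires the precision matrix $C$ to vanish between output groups, so that the groups form separate problems. The error model simulated in [8] does not have this form. We therefore ask: *if the design is good, how far can the precision matrix alone lead the pursuit astray?*

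Existing results leave this open. For a fixed number of ungrouped outputs, Zhang's theorem [15] applied to the vectorized model gives $O(s\kappa\ln 2\kappa)$ iterations, where $\kappa$ is the condition number of $C$. The bounds of Livshitz and Temlyakov [7] also diverge as $C$ degenerates. The guarantee for the whitened Lasso [11] imposes eigenvalue and irrepresentability conditions that involve $C$. Simultaneous pursuit [13] and pursuit adapted to correlated atoms [5] avoid the difficulty by using a different selection rule.

We show that the answer depends on whether the outputs are grouped. For ungrouped outputs, the factor $\kappa\ln2\kappa$ can be replaced by $\min\{\kappa,(1+\delta\ln s)^{2K-2}\}$ (Theorem 1). The second expression is attained for every $K$ (Theorem 2), so each additional output costs exactly two logarithms. For grouped outputs, the number of iterations is unbounded (Theorem 3).

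## 2 Variable Selection with an Arbitrary Precision Matrix

Consider the model $Y=X\bar A+E$, with $X\in\mathbb R^{n\times p}$ and $\bar A\in\mathbb R^{p\times K}$. The inputs are partitioned into groups $I_r$, each with orthonormal columns. A group is *active* if $\bar A$ is nonzero on its rows. We say that $X$ has RIP$(N,\delta)$ if $\|X_J^TX_J-I\|\le\delta$ for every union $J$ of at most $N$ groups.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\lesssim$ hides factors depending only on $K$. We write $G=X^TX$ and $\Delta=G-I$.

### 2.1 Multivariate Group Orthogonal Matching Pursuit

Let $C$ be any positive definite $K\times K$ matrix. Given an estimate $A$, put $H=X^T(Y-XA)C$. The *score* of the block formed by an input group $I_r$ and an output group $O$ is $\|H_{I_r,O}\,C_{O,O}^{-1/2}\|_F$.

Starting from $A=0$, MGOMP selects a block of largest score and then minimizes $\operatorname{tr}\big((Y-XA)^T(Y-XA)C\big)$ over matrices supported on the selected blocks. It stops when no score exceeds $\epsilon$. The outputs are *ungrouped* if every output group is a singleton.

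Put
$$W=(\bar A-A)C,\qquad \bar W=\bar AC,\qquad \Xi=X^TEC,$$
so that $H=GW+\Xi$. Rows such as $h_j$ and $w_j$ are viewed as vectors in $\mathbb R^K$. For a set $T$ of outputs, let $Q_T$ be the projection onto $C\mathbb R^T$ along $\mathbb R^{T^c}$. Let $T_j$ be the set of outputs selected so far for input $j$, and let $Q$ act on row $j$ of a matrix by $Q_{T_j}$.

The refitted estimate is characterized by
$$w_j-\bar w_j\in\operatorname{range}Q_{T_j},\qquad h_j=0\ \text{ on }T_j. \tag{1}$$
With $\Omega=(I-Q)\bar W$, this is equivalent to
$$W=\Omega-Q(\Delta W+\Xi),\qquad H=\Omega+(I-Q)(\Delta W+\Xi). \tag{2}$$

### 2.2 Theoretical Performance Guarantees for Ungrouped Outputs

Rescaling the outputs does not change the scores, so in this subsection we take $C_{kk}=1$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $C$, and define
$$\Gamma=\prod_{i=1}^{K-1}\min\Big\{\frac{\lambda_i}{\lambda_{i+1}},\ (1+\delta\ln s)^2\Big\},\qquad \nu=\max_{r,k}\|\Xi_{I_r,k}\|,\qquad \delta_K=\frac1{24K^{3/2}4^K}.$$

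**Theorem 1.** *For every $K$ there is a constant $c_K$ with the following property. Let the outputs be ungrouped, let at most $s\ge1$ input groups be active, and let $X$ have* RIP$(c_K\Gamma s,\delta)$ *with $\delta\le\delta_K$. If $\epsilon\ge c_K\sqrt\Gamma\,\nu$, then every run of MGOMP stops within $c_K\Gamma s$ iterations, and its output satisfies*
$$\|(A-\bar A)C\|_F\le c_K\sqrt s\,\epsilon .$$
*In particular, $A=\bar A$ when $E=0$ and $\epsilon=0$.*

*Proof.* Let $m=\lceil a\Gamma s\rceil$, where $a\ge1$ will depend only on $K$. Follow the run until it stops or completes $m$ iterations, and call this time $m'$. Delete all groups that are neither active nor selected by then. At most $2m$ groups remain, so for $c_K\ge4a$ we have
$$\|\Delta\|\le\delta,\qquad \|\Xi\|_F^2\le2Km\nu^2\le 4Ks\epsilon^2 .$$

Let $\tau_t$ be the largest remaining score after $t$ iterations. Define *checkpoints* $0=t_0<\dots<t_B\le m'$ by letting $t_{b+1}$ be the first $t>t_b$ with $\tau_t\le2\tau_{t_b}$, for as long as one exists. The iterations from one checkpoint to the next form a *burst*; an unfinished burst may follow $t_B$. Bursts play the role of block pivots in symmetric elimination [2].

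**Bounded projections:** The projections $Q_T$ can be arbitrarily large, but the greedy rule does not stay at the large ones. Put $\chi=2K4^K$, so that $\chi\delta\le1/(12\sqrt K)$. We claim that every burst stays in one input group, and that at every checkpoint
$$\|Q_{T_j}\|\le\chi,\qquad \|I-Q_{T_j}\|\le\chi\qquad\text{for all }j. \tag{3}$$

This holds at $t_0$. Assume it at $t_b$, and suppose that iterations $t_b+1,\dots,t'$ all select in group $r$. For $t_b\le t<t'$ put $W'=W(t)-W(t')$ and $H'=H(t)-H(t')=GW'$.

Outside group $r$ we have $QW'=W'$ and $QH'=0$, hence $H'=(I-Q)\Delta W'$ there. This part $H'_{\rm out}$ has Frobenius norm at most $\chi\delta\|W'\|_F\le\frac16\|H'\|_F$. The part inside group $r$ has Frobenius norm at most $\sqrt K(\tau_t+\tau_{t'})$. Therefore $\|W'\|_F\le2\|H'\|_F\le4\sqrt K(\tau_t+\tau_{t'})$, and
$$\|H'_{\rm out}\|_F\le\frac{\tau_t+\tau_{t'}}3,\qquad \|H'-W'\|_F\le\frac{\tau_t+\tau_{t'}}{3\chi}. \tag{4}$$
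If $\tau_{t'}>2\tau_{t_b}$, every score outside group $r$ at time $t'$ is at most $\frac43\tau_{t_b}+\frac13\tau_{t'}<\tau_{t'}$. So the burst stays in group $r$ and has at most $K$ iterations.

Now take $t'=t_{b+1}$, so that $\tau_{t'}\le2\tau_t$ for $t_b\le t<t'$. Let $k$ be the output selected at iteration $t+1$, and let $u=H(t)_{I_r,k}/\tau_t$, a unit vector. Define
$$z=(H'_{I_r})^Tu/\tau_t,\qquad \tilde z=(W'_{I_r})^Tu/\tau_t .$$
Then $z_k=1$, $z$ vanishes on the outputs selected earlier for group $r$, and $\|z\|_\infty\le3$. By (4), $\|z-\tilde z\|\le1/\chi$. Moreover $\tilde z\in C\mathbb R^T$, where $T$ is the set of outputs selected for group $r$ by time $t'$.

Collect these vectors, over all selections made so far in group $r$, as the columns of $Z$ and $\tilde Z$. The square submatrix $Z_T$ is unit triangular with entries bounded by $3$, so $\|Z_T^{-1}\|\le4^{K-1}$. Since $\|Z-\tilde Z\|\le\frac124^{-K}$, we get $\|\tilde Z_T^{-1}\|\le2\cdot4^{K-1}$. Thus $Q_Tv=\tilde Z\tilde Z_T^{-1}v_T$, and $\|Q_T\|\le(6K+1)4^{K-1}\le\chi-1$. This proves the claim.

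**Summing the scores:** Put $\ell=\lceil\log_2(m+1)\rceil$ and $\beta=1+c\delta\ell$, where $c$ is a large constant depending on $K$. Put $\Gamma'=\prod_i\min\{\lambda_i/\lambda_{i+1},\beta^2\}$. We claim that
$$\sum_{b=b_0}^{B-1}\tau_{t_b}^2\lesssim\Gamma'\,\|H(t_{b_0})\|_F^2\qquad\text{for every }b_0. \tag{5}$$

Partition the pairs (input, output) into the sets $J_0,\dots,J_{B-1}$ selected in the successive bursts and the remainder $J_B$. The words *lower*, *upper* and *block diagonal* refer to this ordered partition. An *eliminator* of a matrix $M$ is a lower matrix $N$, with identity diagonal blocks, such that $NM$ is upper.

Vectorize by rows and take $M=G\otimes C$. The vector $H(t_b)$ vanishes on $J_0\cup\dots\cup J_{b-1}$. For $b\ge b_0$, it differs from $H(t_{b_0})$ by a combination of the columns of $M$ indexed by this union. Hence $NH(t_{b_0})$ agrees with $H(t_b)$ on $J_b$, where it has norm at least $\tau_{t_b}$ if $b<B$. It suffices to find an eliminator of $M$ with $\|N\|^2\lesssim\Gamma'$.

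The matrix $I\otimes C$ has an eliminator $N_0$ that acts on each input separately. Its row $(j,k)\in J_b$ is row $k$ of $I-Q_{T_j(t_b)}$. By (3), $N_0$ is a direct sum of bounded unit triangular $K\times K$ matrices, so $\|N_0^{\pm1}\|\lesssim1$.

The matrix $N_0(I\otimes C)N_0^T$ is block diagonal. By the minimax principle, its ordered eigenvalues for each input are within constant factors of $\lambda_1,\dots,\lambda_K$. Diagonalizing and rescaling, input by input, gives
$$I\otimes C=P\Lambda P^T,\qquad P=N_0^{-1}P_0 .$$
Here $P_0$ is block diagonal, $\|P_0^{\pm1}\|\lesssim1$, and $\Lambda$ is diagonal. Each coordinate has a *level* $i$, and its entry in $\Lambda$ is $\lambda_i$.

The symmetric matrix $S=\Lambda^{-1/2}P^{-1}MP^{-T}\Lambda^{-1/2}$ has spectrum in $[1-\delta,1+\delta]$. It also satisfies
$$\Lambda^{1/2}(S-I)\Lambda^{-1/2}=P^{-1}(\Delta\otimes I)P .$$
So its submatrices between levels $i<l$ satisfy $\|S_{il}\|=\|S_{li}\|\lesssim\delta\sqrt{\lambda_l/\lambda_i}$.

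Write $\Lambda^{1/2}=D_1D_2$ with diagonal factors, where $D_1$ has entry $\alpha_i>0$ at level $i$ and $\alpha_i/\alpha_{i+1}=\min\{\sqrt{\lambda_i/\lambda_{i+1}},\beta\}$. Cut the levels into clusters wherever $\lambda_i/\lambda_{i+1}>\beta^2$. The entries of $D_2$ are nonincreasing in the level and constant on clusters. Consequently
$$S':=D_2SD_2^{-1}=S_0+F,$$
where $S_0$ is the within-cluster part of $S$, which has spectrum in $[\frac12,2]$. For levels $i<l$ in different clusters,
$$\|F_{li}\|\le\|F_{il}\|\lesssim\delta\alpha_l/\alpha_i\le\delta/\beta .$$
Choose $c$ so that $\|F\|\le1/(16\ell)$.

We now use a perturbation argument of the kind known for Cholesky factors [4]. Factor $S_0=LDL^T$, with $L$ unit lower and $D$ block diagonal. The spectrum of $D$ lies in $[\frac12,2]$, so $\|L^{-1}\|\le2$. Put $F'=L^{-1}FL^{-T}$.

Let $\mathcal T$ extract the strictly lower part of a matrix. Its norm is at most $\ell$, because repeated halving of the partition writes that part as a sum of $\ell$ direct sums of submatrices [6]. The map
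$$U\mapsto-\mathcal T\big((I+U)F'\big)D^{-1}$$
is therefore a $\frac12$-contraction on strictly lower matrices, and its fixed point has $\|U\|\le1$. At the fixed point $(I+U)(D+F')$ is upper. So $N'=(I+U)L^{-1}$ is an eliminator of $S'$ with $\|N'\|\le4$.

Finally, $M=PD_1S'D_2\Lambda^{1/2}P^T$. Thus $N=P_0D_1N'D_1^{-1}P^{-1}$ is an eliminator of $M$, and $\|N\|\lesssim\alpha_1/\alpha_K=\sqrt{\Gamma'}$. This proves (5).

**Counting the bursts:** At a checkpoint, $H$ is a proxy for $\Omega$ in the sense of [10]. Indeed, (2) and (3) give
$$\max\{\|H-\Omega\|_F,\|W-\Omega\|_F\}\le\tfrac14\|\Omega\|_F+2\chi\|\Xi\|_F .$$
Let $\tau$ be the largest score. A group with $\|\Omega_{I_r}\|_F>2\sqrt K\tau$ has $\|(H-\Omega)_{I_r}\|_F\ge\frac12\|\Omega_{I_r}\|_F$. The part of $\Omega$ on such groups therefore has norm at most $\frac12\|\Omega\|_F+4\chi\|\Xi\|_F$. It follows that
$$\|H\|_F^2+\|W\|_F^2\lesssim s\epsilon^2+\sum_{r:\ \|\Omega_{I_r}\|_F^2\le4K\tau^2}\|\Omega_{I_r}\|_F^2 . \tag{6}$$

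The matrix $\Omega_{I_r}$ vanishes for inactive groups, and takes at most $K$ nonzero values during the run for each active group. List the resulting numbers $\|\Omega_{I_r}\|_F^2$ as $v_1,v_2,\dots$; there are at most $Ks$ of them.

For $\theta$ an integer power of two, let $n_\theta$ count the $b<B$ with $\theta\le\tau_{t_b}^2<2\theta$. This count is zero unless $2\theta>\epsilon^2$. Applying (5) and (6) at the first such $b$ gives
$$n_\theta\lesssim\frac{\Gamma'}\theta\Big(s\epsilon^2+\sum_{v_i\le8K\theta}v_i\Big).$$
Summing the geometric series in $\theta$ yields $B\lesssim\Gamma's$.

Since $m\le2as^{2K}$, we have $\Gamma'\lesssim(1+\ln a)^{2K}\Gamma$. Hence $m'\le K(B+1)<m$ once $a$ is large enough in terms of $K$, and the run has stopped. The stopping time is a checkpoint with $\tau\le\epsilon$, so (6) gives the error bound. $\square$

The theorem is deterministic, so $C$ may be estimated from the same data. If the inputs are ungrouped and the rows of $E$ are independent $N(0,C^{-1})$ vectors, each entry of $\Xi$ is standard normal. Then $\nu\le\sqrt{2\ln(2pK/\eta)}$ with probability at least $1-\eta$.

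Taking $\delta=\delta_K/(1+\ln s)$ makes $\Gamma\lesssim1$. For ungrouped inputs, a column-normalized Gaussian design with $n\gtrsim s(1+\ln s)^2\ln p$ rows has the required RIP with high probability [1]. On that event, noiseless recovery takes $O_K(s)$ iterations, simultaneously for all $C$ and all $\bar A$ with $s$ active inputs.

## 3 Worst-Case Precision Matrices

### 3.1 Model Formulation

In this section the inputs are ungrouped, $E=0$ and $\epsilon=0$. We prescribe the *signal* $\bar W$ and set $\bar A=\bar WC^{-1}$, which has the same nonzero rows. A *state* is a choice of the sets $T_j$.

When $\|Q\|\|\Delta\|<1$, equation (2) determines $H$ in each state, linearly in $\bar W$ and continuously in $G$ and $Q$. A part of the signal lying in the range of $Q$ has no effect, and we call it *absorbed*.

There are finitely many states, so strict inequalities between scores survive small perturbations. We may therefore let $C$ degenerate and work with the limits of the $Q_T$, provided that every unwanted move loses strictly.

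### 3.2 Ungrouped Outputs: Two Logarithms per Output

**Theorem 2.** *For every $K$ there is $c_K'>0$ with the following property. For all $s\ge1$ and $0<\delta<1$, there is a noiseless problem with $K$ ungrouped outputs, $s$ active inputs and $\|X^TX-I\|\le\delta$ on which every run of MGOMP selects at least $c_K's(1+\delta\ln s)^{2K-2}$ distinct inputs.*

*Proof.* We may assume that $\delta$ is smaller than a constant depending on $K$. If $K=1$, or if $\delta\ln s$ is bounded in terms of $K$, an orthonormal design suffices. So let $K\ge2$ and let $\delta\ln s$ be large. Put $s_0=s-K^2$ and $\theta=\delta/4$.

**The precision matrix:** Number the outputs $0,\dots,K-1$. Let $u_l(k)=\binom kl\bmod2$, viewed as a real sequence, and let $F_m=\operatorname{span}(u_0,\dots,u_{m-1})$. For all integers $0\le a\le q$ there is a sequence
$$\phi_{a,q}\in u_{q-a}+F_{q-a}$$
that takes values in $\{0,\pm1\}$, vanishes on $[a,q)$ and is nonzero at $q$.

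We prove this by induction on $q-a$, starting from $\phi_{a,a}=u_0$. Write a sequence as the pair of its even and odd subsequences. Lucas' theorem gives $u_{2l}=(u_l,u_l)$ and $u_{2l+1}=(0,u_l)$, so $F_{2l}=F_l\times F_l$.

- If $q-a=2l$, pair the sequences already obtained for the $l$ even points and the $l$ odd points of $[a,q)$.
- If $q-a=2l+1$, let $\phi$ be the sequence for the $l$ points with the parity of $q$. Take $(0,\phi)$ for odd $q$ and $(-\phi,0)$ for even $q$.

The basis $\phi_{a,a},\dots,\phi_{a,q-1}$ of $F_{q-a}$ is triangular on $[a,q)$. So restriction from $F_m$ to any interval of length $m$ is bijective.

Take $C=\sum_{l<K}\omega^lu_lu_l^T$ and let $\omega\to0$. The diagonal entries tend to $1$. For a set $T$, let $l_1<l_2<\cdots$ be the indices at which the rank of $u_0|_T,u_1|_T,\dots$ increases, and let $a_i\in\mathbb R^T$ be the basis dual to the $u_{l_i}|_T$. Then $\omega^{-l_i}Ca_i\to u_{l_i}$. Thus every $Q_T$ converges, and *for an interval $T$ the limit has range $F_{|T|}$*. We use these limits from now on.

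**A cascade of inputs:** We construct generations $0,\dots,K-1$ of inputs, a linear order on all of them, and a matrix $\Theta$ with $\|\Theta\|\le\theta$. The entry $\Theta_{ji}$ will vanish unless $j$ is one generation after $i$. For an initial segment $S$ of the order, define
$$\beta_j=1_{j\notin S}\ \text{ in generation }0,\qquad \alpha_j=(\Theta\beta)_j,\quad\beta_j=\alpha_j1_{j\in S}\ \text{ in later generations}.$$
We will ensure that
$$|\alpha_j|\le1\ \text{ for all }S,\quad\text{with equality if $j$ is the first input after }S. \tag{7}$$
The construction iterates the Hilbert kernel, as used in Menshov's example for orthogonal series [9].

Let $\ell=\lfloor s_0/4K\rfloor$, $L=\ln\ell$ and $n_0=\lfloor(\theta L/8K)^2\rfloor$. Generation $g$ has $n_0^g$ inputs at each *position* $a\in[1+g\ell,s_0-g\ell]$. Generation $0$ is ordered by position and has weights $m_a^{(0)}=1$.

Given the earlier generations, let $Z_b(S)$ be $m_b^{(g-1)}$ times the mean of $\beta$ at position $b$ of generation $g-1$. Put
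$$Y_a^{(g)}(S)=\sum_{0<|a-b|\le\ell}\frac{Z_b(S)}{a-b},\qquad m_a^{(g)}=\max_S|Y_a^{(g)}(S)| .$$
For the inputs $j$ at position $a$ of generation $g$, set $\alpha_j=Y_a^{(g)}/m_a^{(g)}$, which defines their rows of $\Theta$. Insert them into the order just after a maximizing $S$. This gives (7).

To bound $\Theta$, let $t$ be the number of inputs of generation $0$ in $S$, and let $f(y)=\ln^+(\ell/(1+|y|))$. We claim that
$$Y_a^{(g)}(S)=-f(t-a)^g/g!+O(L^{g-1}), \tag{8}$$
with constants depending only on $g$. For $g=1$ this is a harmonic sum.

If (8) holds for $g$, then $m_a^{(g)}=L^g/g!+O(L^{g-1})$. Since $L^g-f^g\ge L^{g-1}(L-f)$, every maximizing $S$ has $|t-a|=O(1)$. At the next step we therefore have
$$Z_b=-1_{t>b}\,f(t-b)^g/g!+O(L^{g-1}),$$
except at $O(1)$ positions where the error is $O(L^g)$. These errors contribute $O(L^g)$ to $Y^{(g+1)}_a$. With $y=t-a$, it remains to check that
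$$\sum_{v\ge1,\ 0<|v-y|\le\ell}\frac{f(v)^g}{v-y}=\frac{f(y)^{g+1}}{g+1}+O(L^g).$$

Dropping the restriction $|v-y|\le\ell$ costs at most $L^g$. For $v>2|y|$, replacing $v-y$ by $v$ costs $O(L^g)$, and comparison with an integral gives the main term. For $y<0$, the remaining terms total at most $2L^g$. For $y>0$, the term $v=2y$ is at most $L^g$, and pairing $v=y\pm d$ bounds the rest by
$$gL^{g-1}\sum_{1\le d<y}\frac1d\ln\frac{y+d}{y-d}=O(L^{g-1}).$$
This proves (8).

Convolution with the truncated kernel has norm at most $\sup_x|2\sum_{d\le\ell}\sin(dx)/d|<4$. By (8), $m_b^{(g-1)}/m_a^{(g)}\le2K/L$. Hence $\|\Theta\|\le8K\sqrt{n_0}/L\le\theta$. The last generation has at least $\frac12s_0n_0^{K-1}\gtrsim s(\delta\ln s)^{2K-2}$ inputs, and we will make MGOMP select all of them.

**The phases:** Let $X_0$ have Gram matrix $G_0=(I+\Theta)D(I+\Theta)^T$, where $D$ is diagonal and $D_{jj}=1-\sum_i\Theta_{ji}^2D_{ii}\in[1-\theta^2,1]$. Its columns are unit vectors, and $\|G_0-I\|\le3\theta$.

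In phase $q=0,\dots,K-1$, the inputs of generations $g\le q$ are to select output $q$, taking turns in the cascade order. At its turn, such an input passes from $T_j=[g,q)$ to $T_j=[g,q]$.

Put $Z=D(I+\Theta)^TW$ and $\bar Z=D(I+\Theta)^T\bar W$. In all these states, an input has at least as many selected outputs as any input of a later generation. Since the $F_m$ are nested, (1) becomes
$$z_j-\bar z_j\in F_{|T_j|},\qquad h_j=z_j+\sum_i\Theta_{ji}z_i\ \text{ vanishes on }T_j. \tag{9}$$
These equations are solved generation by generation.

For phase $q$, take the signal with rows $u_q$ in generation $0$ and zero elsewhere, so that $\bar Z=\bar W$. Put $\psi_0=u_q=\phi_{0,q}$. For $1\le g\le q$, if $\psi_{g-1}=\sigma\phi_{g-1,q}$ with $\sigma=\pm1$, put
$$\psi_g=\sigma(\phi_{g,q+1}-\phi_{g-1,q}).$$
This vector lies in $F_{q-g+1}$, vanishes on $[g,q)$ and equals $\pm1$ at $q$. So $\psi_g=\pm\phi_{g,q}$.

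The solution of (9) is $z_j=\beta_j\psi_g$ in generations $g\le q$, and $z_j=0$ afterwards. Indeed, this gives:

- $h_j=\beta_j\psi_0$ in generation $0$;
- $h_j=\alpha_j\psi_{g-1}$ if $1\le g\le q+1$ and $j$ has not had a turn in this phase;
- $h_j=\pm\alpha_j\phi_{g,q+1}$ if $1\le g\le q$ and $j$ has had its turn;
- $h_j=0$ if $g>q+1$.

By (7), all scores are at most $1$, and the intended move has score $1$.

**Breaking the ties:** Let $j$ be the input with the $t$-th turn in the phase, and let $g$ be its generation. Add $\pm\eta^t\psi_g$ to $\bar z_j$, with the sign that increases its winning score. Do this for every $t$. Before the turn of $j$, the change amounts to adding $\pm\eta^t$ to $\beta_j$; afterwards it is absorbed.

At step $t$, row $j$ now attains its largest absolute entry, $1+\eta^t+O(\eta^{t+1})$, at output $q$. All other rows have entries at most $1+\theta\eta^t+O(\eta^{t+1})$ in absolute value. Fix a small $\eta$.

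Next add $\pm\zeta^{K-g}$ to entry $q$ of each such $\bar z_j$, again with the favorable sign. At the turn of $j$, this raises the winning score by $\zeta^{K-g}$, while earlier generations change the row by $O(\zeta^{K-g+1})$. For small $\zeta$, every intended move wins strictly. Thus there are arbitrarily small changes $O_q$ of the signal that force phase $q$.

**Joining the phases:** The matrices $O_q$ are not sparse, so we supply them through a few extra inputs. Choose an invertible $K\times K$ matrix $U$ with entries bounded by $\frac14$ and with no row in the range of any $Q_T\ne I$.

For each $q$, add $K$ *helpers*, the columns of $X_0O_qU^{-1}+N_q$. The columns of the $N_q$ point in new orthogonal directions, with lengths that make the helpers unit vectors. Let $\bar W_q$ equal $u_q$ on generation $0$, $U$ on these $K$ helpers, and zero elsewhere. *Stage* $q$ consists of phase $q$, followed by the $K^2$ selections of its helpers in any order.

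Choose $O_{K-1},\dots,O_0$ in this order, so small that $\|\Delta\|\le\delta$ and every column of $O_qU^{-1}$ has $\ell_1$ norm at most $\frac14$. To see that $\bar W_q$ can be made to force stage $q$, suppose first that $O_{q'}=0$ for $q'<q$.

During the phase, the cascade sees exactly the signal perturbed by $O_q$, and its winning score is close to $1$. Each helper scores at most $\frac14$ plus a quarter of that score, so it loses. After the phase, $u_q$ is absorbed. If $O_q$ were zero, precisely the unfinished helpers of stage $q$ would have nonzero scores, so they win when $O_q$ is small. These strict inequalities persist when the remaining $O_{q'}$ are small enough.

Finally take $\bar W=\sum_q\mu^q\bar W_q$, which has $s$ nonzero rows. During stage $q$ the earlier terms are absorbed, and the later ones are negligible for small $\mu$. Every run therefore passes through all the stages, and this remains true for small $\omega>0$. $\square$

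### 3.3 Grouped Outputs: No Bound Exists

Suppose that $\|\Delta\|\le\delta<1/(1+\sqrt s)$. Then Tropp's argument [12] shows that only inputs in the active set $S$ are selected, for any $C$ and any output groups. Indeed, as long as this has been so, an inactive input satisfies $h_j=\sum_{i\in S}(X_S^+x_j)_ih_i$, and $\|X_S^+x_j\|_1\le\sqrt s\,\delta/(1-\delta)<1$. With grouped outputs, all control is lost within a constant factor of this threshold.

**Theorem 3.** *For every $0<\delta<1$ there is $s=O(\delta^{-2})$ with the following property. For every $N$, there is a noiseless problem with three output groups of size three, $s$ active inputs and $\|X^TX-I\|\le\delta$ on which every run of MGOMP selects more than $N$ distinct inputs.*

*Proof.* We may assume $\delta<\frac12$.

**The precision matrix:** Label the groups by $\gamma\in\mathbb Z_3$, and let $a_\gamma,b_\gamma,c_\gamma$ form an orthonormal basis of $\mathbb R^9$. Take $C=V^TV$, where for each $\gamma$ the matrix $V$ has the columns
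$$b_\gamma\cos\omega+c_\gamma\sin\omega,\qquad a_\gamma,\qquad a_\gamma\cos\omega'+b_\gamma\sin\omega',$$
placed in groups $\gamma$, $\gamma+1$ and $\gamma+2$ respectively. The columns in each group are orthonormal. Refitting projects $YV^T$ onto the span of the selected matrices $x_jv_k^T$.

Keep $YV^T$ fixed, with no $a_\gamma$ components, and let $\omega'\to0$. These spans converge. Either of the last two columns alone contributes only $a_\gamma$, while together they also contribute $b_\gamma$.

The limit consists of three problems with two outputs each. In problem $\gamma$, the first output is fitted at input $j$ once $j$ has selected group $\gamma$. The second is fitted once $j$ has selected both other groups. Only the first output contributes to a score.

Now let $\omega\to0$ with the signals of these three problems fixed. Both one-output projections tend to projections onto $\mathbb R(1,1)$. Call an input *complete* if it has selected all three groups, and *$\gamma$-armed* if it has selected exactly the two groups other than $\gamma$. In problem $\gamma$, let $\rho_\gamma$ be the first column of $XW$, and let $r_\gamma$ be the first column minus the second.

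The score of $(j,\gamma)$ is $|h_{j\gamma}|$, where $h_{j\gamma}=\langle x_j,\rho_\gamma\rangle$. Conditions (1) become the following rules.

- The vector $r_\gamma$ is its initial value $\bar r_\gamma$ with the complete inputs projected out.
- The vector $\rho_\gamma$ differs from its initial value $\bar\rho_\gamma$ by a combination of inputs that have selected $\gamma$ or are $\gamma$-armed. We have $h_{j\gamma}=0$ for the former and $h_{j\gamma}=\langle x_j,r_\gamma\rangle$ for the latter.

The initial values may be any vectors in the span of the active inputs. At the cost of three more active inputs, $\bar r_\gamma$ may be arbitrary. To arrange this, add an input proportional to $e_\gamma^*+\xi\bar r_\gamma$, with $e_\gamma^*$ a new orthogonal unit vector, and replace $\bar r_\gamma$ by $\bar r_\gamma+e_\gamma^*/\xi$. While unselected, these inputs have scores $O(\xi)$ and leave the other scores unchanged.

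**The design:** Let $J$ be a power of two that is a sufficiently large constant multiple of $\delta^{-2}$, up to a factor of two. Each of the generations $0,\dots,N$ has $J$ *timers* and $4J$ *workers* of each *type* in $\mathbb Z_3$. Number the inputs generation by generation, timers first, and write $\gamma(j)$ for the type of $j$. Partition each generation after the first by giving every timer of the preceding generation five *children* of its own type.

Assign to the $3J$ timers of a generation distinct rows of a Hadamard matrix of order $4J$. The *pattern* $\pi_t$ of timer $t$ is a vector indexed by the inputs. It equals the assigned row on the workers of the same generation, for each of the two types other than $\gamma(t)$, and is zero elsewhere.

Let row $j$ of $\Theta$ be $3\pi_t/(4J)$ if $j$ is a child of $t$, and zero in generation $0$. The patterns are orthogonal, so $\|\Theta\|\le5/\sqrt J$. With orthonormal vectors $e_j$, define
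$$x_j=d_je_j+\sum_i\Theta_{ji}x_i+\zeta\sum_{t\text{ timer}}\pi_t(j)e_t,$$
where $d_j>0$ makes $x_j$ a unit vector. For small $\zeta$, induction over generations gives $d_j=1-O(1/J)$ and $\|\Delta\|=O(J^{-1/2})<\delta$. The inputs $x_1,\dots,x_t$ span the same space as $e_1,\dots,e_t$.

Take
$$\bar r_\gamma=\sum_{j:\,\gamma(j)=\gamma}\frac{2\mu^j}{d_j}e_j+\sum_{t\text{ timer}:\,\gamma(t)\ne\gamma}\frac{\mu^t}\zeta e_t,\qquad \bar\rho_\gamma=\sum_{j\text{ in generation }0:\,\gamma(j)\ne\gamma}\mu^{-n(j,\gamma)}x_j,$$
where the $n(j,\gamma)$ are distinct positive integers. There are $s=15J+3$ active inputs. We compute the leading scores as $\mu\to0$ and then $\zeta\to0$.

**The run:** At first, the unselected pair $(j,\gamma)$ with the largest $n(j,\gamma)$ wins strictly, because generation $0$ is orthonormal in the limit. These selections arm each input of generation $0$ for its own type and absorb the $\bar\rho_\gamma$.

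The run then proceeds in rounds $t=1,2,\dots$. At the start of round $t$, the inputs before $t$ are complete. The remaining inputs of the generation of $t$, and the children of its earlier timers, are armed for their own types. All other inputs are untouched. We show that round $t$ arms the children of $t$, if there are any, and then completes $t$.

Divide all scores by $\mu^t$, so that only the $e_t$ term of $r_\gamma$ survives. Setting $\pi_t=0$ for workers, we have
$$\big(\langle x_j,e_t\rangle\big)_j=(I-\Theta)^{-1}(d_t1_{\{t\}}+\zeta\pi_t).$$
An input $j$ that has not selected $\gamma$ and is not $\gamma$-armed satisfies $\langle e_j,\rho_\gamma\rangle=0$ in the limit. For such an input,
$$h_{j\gamma}=\sum_i\Theta_{ji}h_{i\gamma}. \tag{10}$$

Suppose that $t$ is a worker. Then only $r_{\gamma(t)}$ survives, and $h_{t,\gamma(t)}=2$. Every other armed input has score zero, because $\Theta_{jt}=0$ when $\gamma(j)=\gamma(t)$. The whole next generation is armed, so by (10) all later inputs also have score zero. Thus $t$ is completed.

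Suppose that $t$ is a timer. Again $h_{t,\gamma(t)}=2$. The vector $\Theta\pi_t$ is supported on the children of $t$, which have type $\gamma(t)$. Hence every other armed input has $h_{j,\gamma(j)}=\pi_t(j)$, which is at most $1$ in absolute value.

By (10) and the orthogonality of the Hadamard rows, each child of $t$ has score $3$ for each group other than $\gamma(t)$ that it has not yet selected. All other scores in the next generation vanish. Scores in later generations are at most $3\sqrt5\,\|\Theta\|<1$. So the five children become armed, and then $t$ is completed.

All inputs of generations $0,\dots,N-1$ are completed in this way, and every unwanted move loses strictly. Choosing $\zeta,\mu,\xi,\omega,\omega'$ small enough, in that order, finishes the proof. $\square$

The construction shows why (3) needs ungrouped outputs. A group can be selected on the strength of one output while another of its outputs makes $Q_T$ very large, and the greedy rule does not see this happen.

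## 4 Conclusion and Perspectives

We have determined how far a precision matrix can delay MGOMP on a nearly isometric design. For $K$ ungrouped outputs and $0<\delta\le\delta_K$, the worst-case number of iterations is $\Theta_K\big(s(1+\delta\ln s)^{2K-2}\big)$. For grouped outputs it can be unbounded, so any bound for general groups must make some assumption on $C$ or go beyond restricted isometry.

These are worst-case results for a fixed number of outputs. The constant $c_K$ grows quickly with $K$, and both constructions use extremely ill conditioned matrices. We do not know whether $\delta_K$ must decrease with $K$, or what is the smallest group structure for which Theorem 3 holds.
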